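# OPTIMAL SCALE-INDEPENDENT CONVERGENCE ORDERS OF DIFFERENTIABLE PENALTY METHODS WITH ARTIFICIAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Li and Yang approximate an implicit complementarity problem in $\mathbb{R}^n$ by a differentiable system with penalty parameter $\rho$ and power $p\ge1$, without artificial variables. We determine how far such variables can improve the convergence order in $\rho$. The two functions of the problem are assumed to satisfy a joint uniform P-condition, the first being Lipschitz with a zero. We admit every continuously differentiable, strongly regular reformulation with at most $N$ complementarity pairs, and we ask for an order that holds for every constant term and every positive scaling of the constraints. The best such order is exactly $p+p^2+\dots+p^k$ with $k=\lfloor\sqrt{N/n}\rfloor$. For the box-constrained variant of the method, it is the same sum with $k=\lfloor N/n\rfloor$. Explicit reformulations attain both orders.

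**Key words.** implicit complementarity problems, lower-order penalty method, artificial variables, convergence order, lower bound

**AMS subject classifications.** 90C33, 65K15, 90C31

## 1. Introduction

Let $H,F:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable and let $b\in\mathbb{R}^n$. The implicit complementarity problem (ICP) with constant term $b$ asks for a point $x$ with

$$H(x)\le0,\quad F(x)-b\le0,\quad \langle H(x),F(x)-b\rangle=0. \tag{1.1}$$

Equivalently, $\max\{H(x),F(x)-b\}=0$. The choice $H(x)=x$ gives the nonlinear complementarity problem.

Lower-order penalty methods are used because their error decays like a high power of the penalty parameter $\rho$. For a power $p\ge1$, Wang and Yang [12] obtained the order $p$ for a class of linear problems, and Huang and Wang [4] obtained the order $p/\xi$ for $\xi$-monotone problems. Tian, Hu and Yang [10] reached the order $p/\xi$ with a differentiable system and a box constraint. Tian, Li and Yang [11] removed the constraint by using the system

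$$\phi_\rho\big(H_i(x),F_i(x)-b_i\big)=0\quad(1\le i\le n),\qquad \phi_\rho(a,c):=\rho ac+[a]_+^{1+\frac1p}+[c]_+^{1+\frac1p}. \tag{1.2}$$

We call (1.2) the *unconstrained method*. The *constrained method* of [10], as applied to the ICP in [11, (2.7)], keeps only the roots of (1.2) with $H(x)\le0$. The same order $p/\xi$ is stated for both methods in [11], where artificial variables are regarded as a cost to be avoided.

None of these orders exceeds $p$. In this paper we ask what artificial variables can gain. We allow (1.1) to be rewritten as any smooth, strongly regular ICP with at most $N$ complementarity pairs, independently of $\rho$. The method is applied unchanged to the new problem, and the error is measured in $x$. The order must hold for every $b$ and every positive scaling of the new constraints. Put

$$\omega_0:=0,\qquad \omega_k:=p+p^2+\dots+p^k .$$

Under a uniform P-assumption (Assumption 2.1), we prove in Theorem 3.5 that the best order is

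$$\omega_{\lfloor\sqrt{N/n}\rfloor}\ \text{ for the unconstrained method},\qquad \omega_{\lfloor N/n\rfloor}\ \text{ for the constrained method}. \tag{1.3}$$

Thus doubling or tripling the size gains nothing for the unconstrained method, while quadrupling it gives the order $p+p^2$. Removing the box constraint exactly squares the factor by which the size must grow to reach a given order. The lower bound holds for each pair $(H,F)$ satisfying the assumption. It covers reformulations that are nonlinear, couple different constraints, and are designed for that particular pair.

The closest idea we know is due to Moore and Shannon [7]. They improve unreliable relays by connecting them in networks, and show that a network has at least as many contacts as the product of its length and width. Our grid construction and final count follow that idea. A general reformulation has no network structure, however, and the main step of our proof extracts the required cuts from the convergence order alone. Optimizing over reformulations is familiar from extended formulations [13], and from the recent work of E.-Nagy and Végh [2] on rescaling linear complementarity problems. We know of no earlier result relating the order of a penalty method to the size of a reformulation.

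Our results concern accuracy as a function of $\rho$, and we make no claim about running time. The lower bound is proved for generic scalings. Specially tuned scalings are discussed in Example 4.3.

Section 2 gives the construction and its convergence rate. Section 3 proves the lower bound, and Section 4 contains examples.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\circ$ is the Hadamard product, and $[a]_+:=\max\{a,0\}$. Maxima and inequalities between vectors are componentwise. We write $A_i$ for the $i$th row of a matrix $A$, and $\nabla$ for a Jacobian matrix.

## 2. Penalty Methods with Artificial Variables

The following assumption is in force throughout.

ASSUMPTION 2.1. *The functions $H,F$ are continuously differentiable, $H$ is Lipschitz with constant $L_H$ and has a zero $\bar x$, and there is $\alpha>0$ such that*

$$\max_i\,\big(H_i(x)-H_i(y)\big)\big(F_i(x)-F_i(y)\big)\ge\alpha\|x-y\|^2\qquad\forall\,x,y\in\mathbb{R}^n. \tag{2.1}$$

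We put $\bar b:=F(\bar x)$. For $H(x)=x$, condition (2.1) is the uniform $\xi$-P-condition of [10, 11] with $\xi=2$. Smaller $\xi$ cannot occur, since the left side is locally $O(\|x-y\|^2)$.

For general $H$, separate conditions on $H$ and $F$, as in [11, Theorem 2.8], do not give uniqueness. For instance, $H(x)=(x_1-x_2,\,x_1+x_2)$ and $F(x)=(x_1+x_2,\,x_2-x_1)$ are strongly monotone, yet every $x=(-t,-t)$ with $t\ge0$ solves (1.1) for $b=0$.

We often use the elementary fact

$$\max\{a,c\}=\max\{a',c'\}\ \Longrightarrow\ (a-a')(c-c')\le0. \tag{2.2}$$

DEFINITION 2.2. *Let $\widehat H,\widehat F:\mathbb{R}^N\times\mathbb{R}^n\to\mathbb{R}^N$ be continuously differentiable, and let $z$ solve*

$$\Phi(z,b):=\max\{\widehat H(z,b),\widehat F(z,b)\}=0. \tag{2.3}$$

*Put $A=\nabla_z\widehat H(z,b)$ and $B=\nabla_z\widehat F(z,b)$. The solution is strongly regular if $d=0$ is the only vector satisfying*

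$$A_id=0\ \text{ if }\widehat F_i(z,b)<0,\qquad B_id=0\ \text{ if }\widehat H_i(z,b)<0,\qquad Ad\circ Bd\le0 .$$

For nonlinear complementarity problems this is Robinson's condition [9].

PROPOSITION 2.3. *Let $z^0$ be a strongly regular solution of (2.3) for $b=b^0$. There is a Lipschitz map $Z$, defined near $(b^0,0)$, such that $Z(b^0,0)=z^0$ and $\Phi(Z(b,e),b)=e$.*

*Proof.* Clarke's theorem [1] states that a locally Lipschitz map has a Lipschitz local inverse at a point where all its generalized Jacobians are nonsingular. Apply it to $(z,b)\mapsto(\Phi(z,b),b)$. Each generalized Jacobian is block triangular, with diagonal blocks $\Lambda A+(I-\Lambda)B$ and $I$. Here $\Lambda$ is diagonal with entries in $[0,1]$, equal to $1$ where $\widehat F_i<0$ and to $0$ where $\widehat H_i<0$. A kernel vector of the first block satisfies the conditions of Definition 2.2, so it is zero. ◻

The next lemma collects standard facts; compare [6, 8] for part (c).

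LEMMA 2.4. *Let $\Omega_b$ be the closed ball with center $\bar x$ and radius $L_H\|b-\bar b\|/\alpha$. Let $L$ be a Lipschitz constant of $H$ and $F$ on $\Omega_b$.*

*(a) If $H(x)\circ(F(x)-b)\le0$, then $x\in\Omega_b$.*

*(b) Problem (1.1) has a unique solution $x^*(b)$, which is continuous in $b$.*

*(c) Every $x\in\Omega_b$ satisfies $\|x-x^*(b)\|\le\frac{2L}{\alpha}\|\max\{H(x),F(x)-b\}\|_\infty$.*

*Proof.* Part (a) follows from

$$\alpha\|x-\bar x\|^2\le\max_iH_i(x)(F_i(x)-\bar b_i)\le\max_iH_i(x)(b_i-\bar b_i)\le L_H\|x-\bar x\|\,\|b-\bar b\|.$$

For (b), uniqueness follows from (2.1) and (2.2). Differentiating (2.1) gives

$$\nabla H(x)d\circ\nabla F(x)d\le0\ \Longrightarrow\ d=0, \tag{2.4}$$

so every solution is strongly regular. By Proposition 2.3, the set of $b$ for which (1.1) is solvable is open, and $x^*$ is continuous on it. This set contains $\bar b$ and is closed by (a), so it is $\mathbb{R}^n$.

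For (c), put $r=\max\{H(x),F(x)-b\}$. Let $\Delta H,\Delta F$ be the increments of $H,F$ from $x^*(b)$ to $x$. By (2.2), $(\Delta H_i-r_i)(\Delta F_i-r_i)\le0$. Hence $\Delta H_i\Delta F_i\le2L|r_i|\,\|x-x^*(b)\|$, and (2.1) gives the claim. ◻

DEFINITION 2.5. *A lifting of size $N$ consists of continuously differentiable maps $\widehat H,\widehat F:\mathbb{R}^N\times\mathbb{R}^n\to\mathbb{R}^N$ and $X:\mathbb{R}^N\times\mathbb{R}^n\to\mathbb{R}^n$ with the following property. For every $b$, problem (2.3) is solvable, and each solution $z$ is strongly regular and satisfies $X(z,b)=x^*(b)$.*

Multiplying the functions $\widehat F_i$ by positive constants does not change the solutions of (2.3). For a scaling $s\in(0,\infty)^N$, the penalized system of the lifting is

$$\phi_\rho\big(\widehat H_i(z,b),\,s_i\widehat F_i(z,b)\big)=0\qquad(1\le i\le N). \tag{2.5}$$

DEFINITION 2.6. *The unconstrained method has order $\omega$ on a lifting if, for every $b$ and $s$, there are $C,\rho_0>0$ such that all roots of (2.5) with $0<\rho\le\rho_0$ satisfy*

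$$\|X(z,b)-x^*(b)\|\le C\rho^\omega .$$

*For the constrained method, the bound is required only of the roots with $\widehat H(z,b)\le0$.*

The zeros of $\phi_\rho$ are explicit. Let $a\ge c$. If $a<0$ or $c>0$, then $\phi_\rho(a,c)>0$. Otherwise $\phi_\rho(a,c)=a(a^{1/p}-\rho|c|)$. Hence, for $a\ge c$,

$$\phi_\rho(a,c)=0\iff c\le0\ \text{ and }\ a\in\{0,(\rho|c|)^p\}. \tag{2.6}$$

The case $c\ge a$ is symmetric.

We now define the *$k\times\ell$ grid*, for $1\le\ell\le k$. Its variable $z$ consists of $x$ and of vectors $y^{j,t}\in\mathbb{R}^n$ with $1\le j\le k$, $1\le t\le\ell$ and $(j,t)\ne(k,\ell)$. With the conventions

$$y^{0,\ell}:=H(x),\qquad y^{j,0}:=F(x)-b,\qquad y^{k,\ell}:=0,$$

we set $X(z,b):=x$ and

$$\widehat H^{j,t}:=y^{j-1,\ell}-y^{j,t},\qquad \widehat F^{j,t}:=y^{j,t-1}-y^{j,t}\qquad(1\le j\le k,\ 1\le t\le\ell).$$

We call $y^{j-1,\ell}$ and $y^{j,t-1}$ the *predecessors* of $y^{j,t}$. The $1\times1$ grid is problem (1.1) itself.

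LEMMA 2.7. *The $k\times\ell$ grid is a lifting of size $k\ell n$.*

*Proof.* Problem (2.3) says that each $y^{j,t}$ is the maximum of its predecessors. By induction in lexicographic order, this means that $y^{j,t}=\max\{H(x),F(x)-b\}$ for all $j,t\ge1$. Since $y^{k,\ell}=0$, the unique solution has $x=x^*(b)$ and all artificial variables zero.

Consider a direction $(d,\dot y)$ in which the derivatives of $\widehat H$ and $\widehat F$ have a nonpositive Hadamard product. Put $\dot y^{0,\ell}=\nabla H(x)d$, $\dot y^{j,0}=\nabla F(x)d$ and $\dot y^{k,\ell}=0$. Each $\dot y_i^{j,t}$ lies between its predecessors, and hence between $(\nabla H(x)d)_i$ and $(\nabla F(x)d)_i$. Taking $(j,t)=(k,\ell)$ and using (2.4) gives $d=0$. Then $\dot y=0$ as well. ◻

LEMMA 2.8. *Let $z$ solve (2.5) for the $k\times\ell$ grid. Let $\kappa$ be the largest of the numbers $s_i^p$ and $s_i^{-1}$, and put $\beta:=(k\kappa)^{1/p}\rho$. Fix $i\le n$ and write $h=H_i(x)$, $f=F_i(x)-b_i$ and $g=|h-f|$. Then $hf\le0$, and the following hold.*

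*(I) If $h\ge f$, then $0\le h\le\beta^{\omega_\ell}g^{p^\ell}$. If also $\widehat H(z,b)\le0$, then $h=0$.*

*(II) If $f>h$, then $0\le f\le\beta^{\omega_k}g^{p^k}$.*

*Proof.* We omit the index $i$. Let $u,v$ be the predecessors of $y=y^{j,t}$. By (2.6), $y$ lies between $u$ and $v$, and

$$0\le\max\{u,v\}-y\le\kappa\rho^p|u-v|^p=k^{-1}(\beta|u-v|)^p. \tag{2.7}$$

Thus every $y^{j,t}$, including $y^{k,\ell}=0$, lies between $h$ and $f$. This proves the sign assertions. Put $w_j=y^{j,\ell}$, so that $w_0=h$ and $w_k=0$.

(I) All entries of row $j$ lie in $[f,w_{j-1}]$. The numbers $e_t=w_{j-1}-y^{j,t}\ge0$ satisfy $e_0\le g$ and, by (2.7), $e_t\le k^{-1}(\beta e_{t-1})^p$. Therefore

$$w_{j-1}-w_j=e_\ell\le k^{-1}\beta^{\omega_\ell}g^{p^\ell}.$$

Summing over $j$ gives the bound on $h$. If $\widehat H\le0$, then $e_\ell=\widehat H^{j,\ell}=0$ in every row, and so $h=0$.

(II) All entries of row $j$ lie in $[w_{j-1},f]$. By (2.7),

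$$y^{j,t-1}-y^{j,t}\le k^{-1}\big(\beta(f-w_{j-1})\big)^p .$$

Summing over $t$ gives $f-w_j\le(\beta(f-w_{j-1}))^p$. Applying this $k$ times, starting from $f-w_0=g$, gives the bound on $f$. ◻

THEOREM 2.9. *The unconstrained method has order $\omega_k$ on the $k\times k$ grid, and the constrained method has order $\omega_k$ on the $k\times1$ grid. In both cases, for every $\rho>0$, the roots admitted by the method satisfy*

$$\|x-x^*(b)\|\le\frac{2L}{\alpha}M^{p^k}\beta^{\omega_k},\qquad M:=\max_{x'\in\Omega_b}\|H(x')-F(x')+b\|_\infty. \tag{2.8}$$

*Proof.* Lemmas 2.8 and 2.4(a) give $x\in\Omega_b$. Hence $g\le M$ in Lemma 2.8, and Lemma 2.4(c) yields (2.8). ◻

The gain does not come from hiding a small parameter in the data, since all coefficients introduced by the grid are $\pm1$. Take $s=(1,\dots,1)$ and $k\rho^pM^{p-1}\le\frac12$. The right side of (2.8) is then at most $(2LM/\alpha)\,2^{-\omega_k/p}$. For a fixed problem and $p>1$, an accuracy $\epsilon$ is therefore reached with $k=O(\log\log(1/\epsilon))$ and $\rho$ of order $k^{-1/p}$.

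## 3. Optimality of the Convergence Order

In this section we fix an arbitrary lifting of size $N$. To treat both methods together, we put $\chi=1$ for the unconstrained method and $\chi=0$ for the constrained method.

### 3.1. Outer Roots and Sign Patterns

Let $\bar z$ solve (2.3) for $b=\bar b$. Proposition 2.3 gives a Lipschitz map $Z(b,e)$ for $b$ in an open ball $\mathcal B$ about $\bar b$ and $\|e\|\le\delta$. Put

$$z^*(b):=Z(b,0),\qquad T:=\widehat H-\widehat F,\qquad S_*:=\{i: T_i(\bar z,\bar b)\ne0\}.$$

A *pattern* is a vector $\pi\in\{\pm1\}^N$ with $\pi_i=\operatorname{sign}T_i(\bar z,\bar b)$ for $i\in S_*$. Define $\Phi^\pi_i:=\widehat H_i$ if $\pi_i=1$, and $\Phi_i^\pi:=\widehat F_i$ if $\pi_i=-1$. Derivatives of the lifting are evaluated at $(z^*(b),b)$, and we write $A=\nabla_z\widehat H$ and $B=\nabla_z\widehat F$.

Shrink $\mathcal B$ so that $T_i(z^*(b),b)$ keeps its sign for $i\in S_*$. By strong regularity and compactness of the unit sphere, we may also assume that, for all $b\in\mathcal B$ and all patterns $\pi$,

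$$\nabla_z\Phi_i^\pi\,d=0\ \ (i\in S_*),\quad Ad\circ Bd\le0\quad\Longrightarrow\quad d=0. \tag{3.1}$$

In particular, $\nabla_z\Phi^\pi$ is nonsingular, and the matrices

$$Y^\pi(b):=-(\nabla_z\Phi^\pi)^{-1}\nabla_b\Phi^\pi,\qquad D^\pi(b):=\nabla_bX+\nabla_zX\,Y^\pi(b)$$

are continuous on $\mathcal B$.

LEMMA 3.1. *If patterns $\pi$ and $\pi'$ differ in $r$ positions, then $\operatorname{rank}(D^\pi(b)-D^{\pi'}(b))\le r$.*

*Proof.* We have $\nabla_z\Phi^{\pi'}(Y^\pi-Y^{\pi'})=\nabla_z\Phi^{\pi'}Y^\pi+\nabla_b\Phi^{\pi'}$. Row $i$ of the right side vanishes whenever $\pi_i=\pi_i'$. Hence $Y^\pi-Y^{\pi'}$ has rank at most $r$. ◻

We next single out one root of (2.5). Consider the equation

$$\Phi(z,b)=\rho^pP(z,b,s),\qquad P_i:=\chi s_i^p[-\widehat F_i]_+^p+s_i^{-1}[-\widehat H_i]_+^p. \tag{3.2}$$

It implies $\Phi\ge0$. If $\widehat H_i\ge\widehat F_i$, it reads $\widehat H_i=\chi(\rho s_i[-\widehat F_i]_+)^p$, which forces $\widehat F_i\le0$. If $\widehat F_i>\widehat H_i$, it reads $s_i\widehat F_i=(\rho[-\widehat H_i]_+)^p$, which forces $\widehat H_i\le0$. By (2.6), every solution of (3.2) is a root of (2.5), and it satisfies $\widehat H\le0$ when $\chi=0$.

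Let $Q_m:=[1/m,m]^N$. Since $p\ge1$, the map $P$ is locally Lipschitz. So there are numbers $\bar\rho_m\downarrow0$ such that

$$e\mapsto\rho^pP(Z(b,e),b,s)$$

is a contraction of the ball $\|e\|\le\delta$, uniformly for $b\in\mathcal B$, $s\in Q_m$ and $\rho\le\bar\rho_m$. Its fixed point $e$ gives a solution $z(b,s,\rho):=Z(b,e)$ of (3.2), which we call the *outer root*. This root is continuous in $(b,s)$. It tends to $z^*(b)$ as $\rho\to0$, uniformly for $s\in Q_m$. Its error is

$$E(b,s,\rho):=\|X(z(b,s,\rho),b)-x^*(b)\|.$$

We shall use the following observation twice.

LEMMA 3.2. *Let $\theta$ be a continuous map from an open subset of a Euclidean space into $[-\infty,\infty]^N$. The points near which $\operatorname{sign}\theta\in\{-1,0,1\}^N$ is constant are dense.*

*Proof.* In any nonempty open subset, take a point where $\theta$ has the most nonzero components. Near that point these components keep their signs, and by maximality the others remain zero. ◻

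We call $b\in\mathcal B$ *stable* if $\operatorname{sign}T(z^*(\cdot),\cdot)$ is constant near $b$. Stable points are dense in $\mathcal B$.

### 3.2. A Lower Bound on the Size

The next lemma is the main step. It shows that an error smaller than $\rho^{\omega_k}$ produces $k+1$ index sets, each of which alone determines the derivative of $x^*$.

LEMMA 3.3. *Let $b$ be stable. Suppose that, for some $m$ and some nonempty open set $\Sigma\subset Q_m$,*

$$\sup_{s\in\Sigma}E(b,s,\rho)=o(\rho^{\omega_k})\qquad(\rho\to0). \tag{3.3}$$

*Then there are a pattern $\sigma$ and sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_{k+1}\subseteq\{1,\dots,N\}$ with the following property. For $0\le j\le k$, put*

$$R_j:=\begin{cases}S_j,&\chi=1,\\ \{i\in S_j:\sigma_i=-1\},&\chi=0,\end{cases}\qquad\quad \Gamma_j:=S_{j+1}\setminus R_j .$$

*Every pattern $\pi$ that agrees with $\sigma$ on at least one of the sets $\Gamma_j$ satisfies $D^\pi(b)=\nabla x^*(b)$.*

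*Proof.* We omit the argument $b$ where possible. Write $\eta_j=\rho^{\omega_j}$. Then $\eta_j=(\rho\eta_{j-1})^p$, and $\eta_j/\eta_{j-1}\to0$ as $\rho\to0$.

We construct $S_j$ and the signs $\sigma_i$, $i\in S_j$, by induction. At stage $j$ we also have a sequence $\rho_\nu\to0$ and scalings $s^\nu$ in a compact subset of $\Sigma$, whose outer roots $z^\nu$ satisfy

$$\liminf_{\nu\to\infty}\ \sigma_iT_i(z^\nu)/\eta_{j-1}>0\qquad(i\in S_j). \tag{3.4}$$

Here and below the $\eta_j$ are evaluated at $\rho_\nu$. For $j=1$, let $S_1=\{i:T_i(z^*(b))\ne0\}\supseteq S_*$ and $\sigma_i=\operatorname{sign}T_i(z^*(b))$. Then (3.4) holds for any constant sequence $s^\nu$ in $\Sigma$. Now suppose that stage $j\le k$ has been reached.

*Step 1: perturbing the scaling.* Pass to a subsequence along which $T_i(z^\nu)/\eta_j\to\theta_i\in[-\infty,\infty]$ for all $i$. By (3.4), $\theta_i=\sigma_i\infty$ for $i\in S_j$.

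Put $e^\nu=\Phi(z^\nu)$. For $i\in R_j$ and large $\nu$, equation (3.2) reads

$$e_i^\nu=\rho_\nu^p\,(s_i^\nu)^{a_i}\big(|T_i(z^\nu)|-e_i^\nu\big)^p,$$

where $a_i=p$ if $\sigma_i=1$, and $a_i=-1$ if $\sigma_i=-1$. Since $T(z^\nu)$ is bounded and $p\ge1$, we have $e_i^\nu\le|T_i(z^\nu)|/2$ for large $\nu$. The same equation and (3.4) then give $e_i^\nu\ge c\eta_j$ for some $c>0$. We discard the finitely many other terms.

Let $u$ range over a small open ball about $0$ in $\mathbb{R}^{R_j}$, the space of vectors in $\mathbb{R}^N$ supported on $R_j$. Define

$$s_i^\nu(u):=s_i^\nu\,(1+\eta_ju_i/e_i^\nu)^{1/a_i}\quad(i\in R_j),\qquad s_i^\nu(u):=s_i^\nu\quad(i\notin R_j).$$

If the ball is small enough, all these scalings lie in a compact subset of $\Sigma$. By construction, $\rho_\nu^pP(z^\nu,s^\nu(u))=e^\nu+\eta_ju$.

Let $z^\nu(u)$ be the outer root for $s^\nu(u)$ and $\rho_\nu$, and put $e^\nu(u)=\Phi(z^\nu(u))$. The Lipschitz continuity of $P$ and $Z$ gives

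$$\|e^\nu(u)-e^\nu-\eta_ju\|\le C\rho_\nu^p\,\|e^\nu(u)-e^\nu\|.$$

Hence $(e^\nu(u)-e^\nu)/\eta_j\to u$, and $(z^\nu(u)-z^\nu)/\eta_j$ is bounded uniformly in $u$ for large $\nu$.

*Step 2: the limit system.* Let $d$ be a cluster point of $(z^\nu(u)-z^\nu)/\eta_j$. Both roots tend to $z^*(b)$, and the lifting is continuously differentiable. Using $\widehat H_i=\Phi_i-[-T_i]_+$ and $\widehat F_i=\Phi_i-[T_i]_+$ at $z^\nu$, we obtain

$$\max\{A_id-[-\theta_i]_+,\ B_id-[\theta_i]_+\}=u_i\qquad(1\le i\le N). \tag{3.5}$$

By (3.3) and $j\le k$, we have $X(z^\nu(u))-X(z^\nu)=o(\eta_j)$. Therefore

$$\nabla_zX\,d=0. \tag{3.6}$$

Suppose that $d$ and $d'$ both solve (3.5). If $\theta_i$ is finite, then $A_i(d-d')\cdot B_i(d-d')\le0$ by (2.2). If $\theta_i=+\infty$, then $A_i(d-d')=0$, and if $\theta_i=-\infty$, then $B_i(d-d')=0$. Since $S_*\subseteq S_j$, condition (3.1) gives $d=d'$.

So the whole sequence converges to the unique solution $d(u)$ of (3.5). The map $u\mapsto d(u)$ is bounded and has a closed graph, and is therefore continuous.

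*Step 3: the next index set.* We have

$$T_i(z^\nu(u))/\eta_j\to\theta_i(u):=\theta_i+(A_i-B_i)d(u),$$

and $\theta_i(u)$ is the difference of the two entries in (3.5). By Lemma 3.2, choose $u^0$ near which $\operatorname{sign}\theta(u)$ is constant. Set

$$S_{j+1}:=\{i:\theta_i(u^0)\ne0\},\qquad\sigma_i:=\operatorname{sign}\theta_i(u^0)\quad(i\in S_{j+1}).$$

This extends $S_j$ and its signs. The sequences $s^\nu(u^0)$ and $z^\nu(u^0)$ satisfy (3.4) at stage $j+1$.

Let $V_j$ be the space of vectors $d$ such that

$$\nabla_zX\,d=0,\qquad\nabla_z\Phi_i^\sigma\,d=0\ \ (i\in\Gamma_j),\qquad A_id=B_id=0\ \ (i\notin S_{j+1}).$$

For $u$ near $u^0$, the entry selected by $\sigma_i$ attains the maximum in (3.5) when $i\in S_{j+1}$, and both entries attain it otherwise. Together with (3.6), this gives

$$d(u)-d(u^0)\in V_j,\qquad \nabla_z\Phi_i^\sigma\,\big(d(u)-d(u^0)\big)=u_i-u_i^0\quad(i\in R_j).$$

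Since $u-u^0$ fills a neighborhood of $0$ in $\mathbb{R}^{R_j}$, we conclude that

$$\dim V_j\ge|R_j|. \tag{3.7}$$

This completes the induction. Extend $\sigma$ arbitrarily outside $S_{k+1}$. Put $V_0=\{0\}$, so that (3.7) also holds for $j=0$.

*Step 4: the derivative.* Since $b$ is stable, $\Phi^\sigma(z^*(b'),b')=0$ for $b'$ near $b$. Moreover, for $i\notin S_1$, both $\widehat H_i$ and $\widehat F_i$ vanish at these points. By the implicit function theorem, $\nabla z^*(b)=Y^\sigma$, and so $\nabla x^*(b)=D^\sigma(b)$.

Let $\pi=\sigma$ on $\Gamma_j$, and put

$$W:=\nabla_z\Phi^\pi\,Y^\sigma+\nabla_b\Phi^\pi=\nabla_z\Phi^\pi\,(Y^\sigma-Y^\pi).$$

Row $i$ of $W$ vanishes if $\pi_i=\sigma_i$ or $i\notin S_1$. Every index outside $R_j$ is of one of these two kinds, so the columns of $W$ lie in $\mathbb{R}^{R_j}$.

The nonsingular matrix $\nabla_z\Phi^\pi$ maps $V_j$ into $\mathbb{R}^{R_j}$, and by (3.7) onto it. Hence the columns of $Y^\sigma-Y^\pi$ lie in $V_j$. They are annihilated by $\nabla_zX$, and so $D^\pi(b)=D^\sigma(b)$. ◻

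THEOREM 3.4. *Let $k\ge1$. Suppose that $N<(k+1)^2n$ if $\chi=1$, or that $N<(k+1)n$ if $\chi=0$. Let $\varepsilon$ be any positive function with $\varepsilon(\rho)=o(\rho^{\omega_k})$. Then there is a nonempty open set $U\subset\mathcal B$ such that every $(b,s)$ in a residual, and hence dense, subset of $U\times(0,\infty)^N$ satisfies*

$$E(b,s,\rho)>\varepsilon(\rho)\quad\text{for arbitrarily small }\rho>0 .$$

*Proof.* Consider

$$U_0:=\{b:b>\bar b\},\qquad U_1:=\{F(x):H(x)<0\}.$$

By (2.4), $H$ and $F$ are local diffeomorphisms. So both sets are open and have $\bar b$ in their closures. On $U_0$ we have $x^*(b)=\bar x$, and thus $\nabla x^*(b)=0$. On $U_1$ we have $F(x^*(b))=b$, and thus $\nabla x^*(b)\to\nabla F(\bar x)^{-1}$ as $b\to\bar b$.

Call $b$ *fast* if it satisfies the hypotheses of Lemma 3.3. Suppose that fast points accumulate at $\bar b$ in both $U_0$ and $U_1$. There are finitely many patterns and index sets, and each $D^\pi$ is continuous. Passing to subsequences, we obtain data $(\sigma,\Gamma_0,\dots,\Gamma_k)$ and $(\sigma',\Gamma_0',\dots,\Gamma_k')$ of the form in Lemma 3.3 such that

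$$\begin{aligned}D^\pi(\bar b)&=0&&\text{if }\pi=\sigma\text{ on some }\Gamma_j,\\ D^\pi(\bar b)&=\nabla F(\bar x)^{-1}&&\text{if }\pi=\sigma'\text{ on some }\Gamma_t'.\end{aligned}$$

For $0\le j,t\le k$, put

$$K_{jt}:=\{i\in\Gamma_j\cap\Gamma_t':\sigma_i\ne\sigma_i'\}.$$

Let $\pi$ equal $\sigma$ on $\Gamma_j$ and $\sigma'$ elsewhere. Reversing the signs of $\pi$ on $K_{jt}$ gives a pattern $\pi'$ that equals $\sigma'$ on $\Gamma_t'$. The matrix $D^{\pi'}(\bar b)-D^\pi(\bar b)$ has rank $n$, so Lemma 3.1 gives

$$|K_{jt}|\ge n .$$

(I) Let $\chi=1$. The sets $\Gamma_j$ are pairwise disjoint, and so are the sets $\Gamma_t'$. Hence all the $K_{jt}$ are pairwise disjoint, and $N\ge(k+1)^2n$.

(II) Let $\chi=0$. An index with $\sigma_i=-1$ lies in at most one $\Gamma_j$, and an index with $\sigma_i'=-1$ lies in at most one $\Gamma_j'$. Every index in $K_{jj}$ is of one of these kinds. Hence the $K_{jj}$ are pairwise disjoint, and $N\ge(k+1)n$.

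In either case the hypothesis is contradicted. So one of $U_0,U_1$, intersected with a small ball about $\bar b$, is a nonempty open set $U\subset\mathcal B$ with no fast point. The sets

$$\mathcal E_m:=\{(b,s)\in U\times Q_m:\ E(b,s,\rho)\le\varepsilon(\rho)\ \text{ for all }0<\rho\le\bar\rho_m\}$$

are closed in $U\times(0,\infty)^N$. If $\mathcal E_m$ contained a nonempty open product $U'\times\Sigma$, then any stable point of $U'$ would be fast. Thus each $\mathcal E_m$ is nowhere dense. The complement of their union is the required residual set. ◻

THEOREM 3.5. *Let Assumption 2.1 hold, and let $p\ge1$ and $N\ge n$. Among all liftings of size at most $N$, the largest order in the sense of Definition 2.6 is $\omega_{\lfloor\sqrt{N/n}\rfloor}$ for the unconstrained method and $\omega_{\lfloor N/n\rfloor}$ for the constrained method.*

*Proof.* Let $k$ be the respective integer part. By Lemma 2.7 and Theorem 2.9, the order $\omega_k$ is attained. Theorem 3.4 with $\varepsilon(\rho)=\rho^{\omega_k}/(1+|\log\rho|)$ excludes every larger order. ◻

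For $\chi=0$, equation (3.2) is equivalent to $\widehat H+\rho^{-1}[s\circ\widehat F]_+^{1/p}=0$. This is the power penalty equation of [4, 12], with the roles of the two functions exchanged. Its solutions are constrained roots, and they include the outer root. Hence the optimal order $\omega_{\lfloor N/n\rfloor}$ holds for that equation as well.

## 4. Examples

The first example shows that the bound of Lemma 2.8(II) can be asymptotically exact, including its constant.

EXAMPLE 4.1. As in [11, Example 2.1], let $n=p=1$, $H(x)=x$ and $F(x)-b=x+1$, so that $x^*=-1$. Use the $k\times k$ grid with $s=(1,\dots,1)$, and choose the nonzero alternative of (2.6) in every pair. In the notation of Lemma 2.8,

$$y^{j,t}-w_{j-1}=(1+\rho)^{-t}(f-w_{j-1}).$$

Since $f-w_0=1$ and $w_k=0$, this root has

$$x-x^*=\big(1-(1+\rho)^{-k}\big)^k\sim(k\rho)^k\qquad(\rho\to0).$$

The second example shows that strong regularity cannot simply be omitted from Definition 2.5.

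EXAMPLE 4.2. Let $N=n$, $X(z,b)=z$ and

$$\widehat H_i=\widehat F_i=[H_i]_+^2+[F_i-b_i]_+^2+H_i^2(F_i-b_i)^2 .$$

For every $\rho$ and $s$, the only root of (2.5) is $x^*(b)$. Both Jacobians vanish there, so this reformulation only restates (1.1) as a singular system of equations, in the spirit of [5].

The last example shows that Theorem 3.4 cannot be extended to every scaling. It uses the classical idea of extrapolating penalized solutions [3].

EXAMPLE 4.3. Let $n=1$, $p=2$, $\chi=1$ and $H(x)=F(x)=x$. Consider the lifting of size $2$ given by

$$\widehat H_i=i\,z_i,\qquad\widehat F_i=i\,(z_i-b)\quad(i=1,2),\qquad X=2z_1-z_2 .$$

For $s=(1,1)$, the outer root satisfies $z_i-x^*(b)=i\rho^2b^2+O(\rho^4)$. Its error is therefore $O(\rho^4)$ for every $b$, although $\omega_1=2$.

This cancellation does not help the other roots. Replacing $z_2$ by $x^*(b)$ gives a root with error $2\rho^2b^2+O(\rho^4)$. We do not know whether a lifting with one specially tuned scaling can exceed (1.3) for all its roots at once.
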